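# Stationary Linear Representation of Convex Sets

Claude

*Autonomous unpublished manuscript*

A stationary system consists of finitely many weak linear inequalities, imposed at every point of a lattice $\mathbb Z^k$ on an unknown real vector function of unrestricted growth. Let its right-hand side depend affinely on $z\in\mathbb R^n$. We prove that the sets of parameters $z$ for which such systems are consistent are exactly the analytic convex sets. In particular, every Borel convex set arises. One can always take $k=n+4$, and integer data suffice exactly when the set is effectively analytic. We also prove that consistency of stationary systems with integer data is undecidable on $\mathbb Z^3$ and $\Sigma^1_1$-complete on $\mathbb Z^4$. Lexicographical separation makes the representation exact on the boundary.

Keywords: Convex sets, lexicographical separation, infinite linear inequality systems, analytic sets, undecidability

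2020 Mathematics Subject Classification: 52A20, 90C05, 03E15, 03D35

## 1. Introduction

The convex sets that a linear system can describe depend on the kind of inequalities it may contain. Weak inequalities give the closed convex sets, strict ones give the evenly convex sets [5], and lexicographical ones give all convex sets [10]. Martínez-Legaz and Vicente-Pérez [11] characterized the intermediate classes, obtained from lexicographical inequalities of a prescribed rank. All these descriptions use an arbitrary, usually infinite, family of coefficients. Descriptions by finitely many coefficients are much poorer, even with auxiliary variables. Finite weak linear systems give only polyhedra, and finite semidefinite systems miss some convex semialgebraic sets [14].

This work shows that the situation changes completely if the auxiliary variables are placed on a lattice and the same finitely many inequalities are repeated at each site. We consider the systems

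$$\sum_{v\in F}A_v\,x(i+v)\le b+Bz\qquad\text{for all } i\in\mathbb Z^k, \tag{1}$$

where $F\subset\mathbb Z^k$ is finite, $x:\mathbb Z^k\to\mathbb R^N$ is the unknown and $z\in\mathbb R^n$ is a parameter. The inequalities are weak and componentwise. There is no boundary, growth or integrality condition on $x$.

The set of $z$ for which (1) is consistent is convex, and it is analytic, being a projection of a closed set. We prove that there is no other restriction: every analytic convex subset of $\mathbb R^n$ arises, with $k=n+4$ (Theorem 3.6). With integer data one obtains exactly the effectively analytic convex sets (Theorem 3.5). Thus, for Borel convex sets, every level of the hierarchy in [11] can be expressed by ordinary weak inequalities with finitely many coefficients. The same construction shows that consistency of integer systems is undecidable for $k=3$ and $\Sigma^1_1$-complete for $k\ge4$ (Theorem 3.8). We do not settle the case $k=2$, and we do not claim that $n+4$ is optimal.

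The closest earlier results concern systems indexed by the nonnegative integers, known as linear constraint loops. Tiwari [15] decided their consistency over the reals in the deterministic case. Karimov, Ouaknine and Worrell [7] recently decided the general case, and showed that a consistent system has an exponential polynomial solution. The problem is NP-complete [16]. By contrast, we obtain a consistent integer system on $\mathbb Z^4$ with no computable solution.

In several dimensions, Berger's theorem on tilings [1] gives undecidability when the unknowns must be integers. That argument does not pass to real unknowns, because the averages of a bounded solution over large cubes accumulate at a constant solution. Finite certificates of inconsistency lead to the positivity questions for modules of Laurent polynomials studied in [4]. They are not the source of our undecidability results either, since these hold for systems whose finite subsystems are all consistent.

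Our method starts from the theorem of Choquet and Deny [2], by which the nonnegative solutions of certain recurrences are mixtures of exponentials. We use the base of an exponential as the state of a computation. For $\alpha,\beta\ge0$, the inequality $1\le\alpha2^l+\beta2^{-l}$ $(l\in\mathbb Z)$ forces $\alpha>0$, yet allows $\alpha$ to be arbitrarily small. In the same way, the presence of one exponential can force the presence of another, with enough freedom in the weights to make infinite chains summable. Lexicographical separation then converts the set of admissible exponents into its convex hull, without adding any boundary point.

Section 2 collects the tools on separation, moments and analytic sets. Section 3 contains the construction, the representation theorems and the results on consistency.

## 2. Preliminaries

We write $\mathbb N:=\{1,2,\dots\}$, $\mathbb N_p:=\{1,\dots,p\}$ and $\mathbb R^0:=\{0\}$. The convex hull of $X$ is $\operatorname{co}X$. The maximum norm is $\|\cdot\|$ and the sum norm is $\|\cdot\|_1$. Logarithms are taken to base $2$ and act on vectors coordinatewise.

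**Definition 2.1.** A system of the form (1) is called a *stationary system* on $\mathbb Z^k$. It *represents* the set of all $z\in\mathbb R^n$ for which it has a solution. It is an *integer system* if $A_v$, $B$ and $b$ have integer entries. A *finite subsystem* is obtained by restricting $i$ to a finite set.

For $n=0$, the represented set is nonempty exactly when the system is consistent.

The shifts $\sigma_1,\dots,\sigma_k$ act on functions $y:\mathbb Z^k\to\mathbb R$ by $(\sigma_jy)(i):=y(i+e_j)$, where $e_j$ is the $j$-th unit vector. For a polynomial $g$ we write $g(\sigma):=g(\sigma_1,\dots,\sigma_k)$. Inequalities between functions are pointwise. We shall present stationary systems as finite lists of inequalities and equations in this notation. Rational data can be made integer by clearing denominators.

### 2.1. Lexicographical Separation

For $x,y\in\mathbb R^n$, the relation $x<_Ly$ means that $x\ne y$ and the first nonzero coordinate of $y-x$ is positive.

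**Theorem 2.2** ([10]; see [11, Theorem 2.7]). *If $C\subset\mathbb R^n$ is convex and $z\notin C$, there is an $n\times n$ matrix $A$ such that $A\xi<_LAz$ for all $\xi\in C$.*

The next consequence is close to the theory of convex cores of Csiszár and Matúš [3].

**Proposition 2.3.** *Let $C\subset\mathbb R^n$ be convex and $z\in\mathbb R^n$. Let $\mu$ be a finite measure, and let $\xi$ be a measurable map into $\mathbb R^n$ whose values lie in $C$ outside a null set. Assume that $2^{i^T\xi}$ is integrable for every $i\in\mathbb Z^n$ and that*

$$\gamma:=\inf_{i\in\mathbb Z^n}\int 2^{i^T(\xi-z)}\,d\mu>0 .$$

*Then $z\in C$.*

**Proof.** Put $\eta:=\xi-z$ and $\nu:=2^{\|\eta\|_1}\mu$. For $t\in\mathbb R^n$, the function $2^{t^T\eta+\|\eta\|_1}$ is bounded by a finite sum of functions $2^{i^T\eta}$ with $i\in\mathbb Z^n$. Hence $2^{t^T\eta}$ is $\nu$-integrable. Choosing $i\in\mathbb Z^n$ with $\|i-t\|\le1$, we get $\int2^{t^T\eta}d\nu\ge\int2^{i^T\eta}d\mu\ge\gamma$.

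Suppose that $z\notin C$, and let $a_1,\dots,a_n$ be the rows of the matrix in Theorem 2.2. Let $E_j$ be the set where $a_1^T\eta=\dots=a_j^T\eta=0$, with $E_0$ the whole space. We claim that

$$\int_{E_j}2^{t^T\eta}\,d\nu\ge\gamma\qquad\text{for all }t\in\mathbb R^n .$$

This holds for $j=0$. Assume it for $j-1$. Almost everywhere on $E_{j-1}$ we have $a_j^T\eta\le0$. Replacing $t$ by $t+ra_j$ and letting $r\to+\infty$, we obtain the claim for $j$ by dominated convergence. But $E_n$ is a null set, which is a contradiction. □

### 2.2. Mixtures of Exponentials

Let $\Lambda:=(0,\infty)^k$ and $\lambda^i:=\lambda_1^{i_1}\cdots\lambda_k^{i_k}$. By a *measure on $\Lambda$* we mean a nonnegative Borel measure for which all the functions $\lambda^i$, $i\in\mathbb Z^k$, are integrable. Its *transform* is $\hat\mu(i):=\int\lambda^i\,d\mu$. A *measure on* $P\subset\Lambda$ is one that is concentrated on $P$.

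**Definition 2.4.** Let $\emptyset\ne J\subset\mathbb N_k$. A polynomial $h=c_0+\sum_{j\in J}c_j\lambda_j$ is *simplicial in $J$* if exactly one of the coefficients $c_j$, $j\in J\cup\{0\}$, is negative and all the others are positive. A *cell* is a set

$$P=\{\lambda\in\Lambda: h(\lambda)=0,\ g_1(\lambda)\ge0,\dots,g_r(\lambda)\ge0\},$$

where $h$ is simplicial in $\mathbb N_k$ and $g_1,\dots,g_r$ are affine.

The image of a cell under a positive diagonal matrix is a cell.

Part (i) below is a case of the Choquet–Deny theorem [2]. We derive it from de Finetti's theorem [6], in the following form. If nonnegative numbers $m_\alpha$, indexed by the nonnegative vectors $\alpha\in\mathbb Z^k$, satisfy $m_\alpha=\sum_jm_{\alpha+e_j}$, then they are the moments of a unique finite measure on the simplex $\{u\in\mathbb R^k:u\ge0,\ \sum_ju_j=1\}$.

**Proposition 2.5.** *Let $h$ be simplicial in $\mathbb N_k$, let $H:=\{\lambda\in\Lambda:h(\lambda)=0\}$, and let $P$ be as in Definition 2.4.*

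(i) *Every $y\ge0$ with $h(\sigma)y=0$ is the transform of a unique measure on $H$.*

(ii) *If $\mu,\nu$ are measures on $H$ and $\hat\mu\le\hat\nu$, then $\mu\le\nu$.*

(iii) *The transforms of the measures on $P$ are exactly the solutions of*

$$y\ge0,\qquad h(\sigma)y=0,\qquad g_1(\sigma)y\ge0,\ \dots,\ g_r(\sigma)y\ge0. \tag{2}$$

**Proof.** (i) Put $\lambda_0:=1$ and let $c_p$ be the negative coefficient of $h$. Introduce the $k$ coordinates $u_j:=c_j\lambda_j/(|c_p|\lambda_p)$, $j\ne p$. They identify $H$ with the open simplex. Up to positive factors, the Laurent monomials in $u$ are those in $\lambda$.

Define a linear functional on Laurent polynomials by $L(\lambda^i):=y(i)$. It is nonnegative on monomials and vanishes on the multiples of $1-\sum_ju_j$. Let $\omega:=\prod_ju_j$. For each integer $m\ge0$, de Finetti's theorem gives a measure $\nu_m$ on the closed simplex with moments $L(u^\alpha\omega^{-m})$. By uniqueness, $\nu_m=\omega\nu_{m+1}$. Thus every $\nu_m$ vanishes on $\{\omega=0\}$, and $\nu_m=\omega^{-m}\nu_0$. Hence $\nu_0$ represents $L$ on all Laurent monomials. It is unique because its moments are prescribed.

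(ii) By (i), $\hat\nu-\hat\mu$ is the transform of a measure $\mu'$ on $H$, and uniqueness gives $\nu=\mu+\mu'$.

(iii) Transforms of measures on $P$ clearly satisfy (2). Conversely, let $y$ satisfy (2), and write $y=\hat\mu$ by (i). Since $g_j(\sigma)y\ge0$, part (ii) gives $g_j^-\mu\le g_j^+\mu$. These measures are mutually singular, so $g_j^-\mu=0$. □

### 2.3. Analytic Sets

A *box* is a product of compact intervals with rational endpoints, or the empty set. A *scheme* in $\mathbb R^n$ assigns a box $Q_u$ to each nonempty finite sequence $u$ of positive integers. Its *kernel* is

$$\bigcup_{\alpha\in\mathbb N^{\mathbb N}}\ \bigcap_{m\in\mathbb N}Q_{(\alpha_1,\dots,\alpha_m)} .$$

A set is *analytic* if it is the kernel of a scheme. It is *effectively analytic*, or $\Sigma^1_1$, if it is the kernel of a computable scheme. These are the usual classes, and we use the following standard facts [8, 13].

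(A1) Every Borel set is analytic. Some effectively analytic subsets of $\mathbb R$ are not Borel.

(A2) The projection on $\mathbb R^n$ of a closed subset of $\mathbb R^n\times\mathbb R^{\mathbb N}$ is analytic. It is effectively analytic if the closed set is given by a computable list of weak rational linear inequalities, each in finitely many variables. A scheme can then be computed from the list.

(A3) (Kleene) For a uniformly computable sequence of schemes in $\mathbb R^0$, the set of indices with nonempty kernel is a $\Sigma^1_1$ subset of $\mathbb N$. For a suitable sequence it is $\Sigma^1_1$-complete. This is the problem of whether a computable tree has an infinite branch.

We also need the classical universal set, in this form.

**Proposition 2.6.** *There is an effectively analytic set $U\subset\mathbb R^n\times\mathbb R$ such that every analytic subset of $\mathbb R^n$ equals $U_\theta:=\{\xi:(\xi,\theta)\in U\}$ for some $\theta\in\mathbb R$.*

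**Proof.** Enumerate computably all pairs $(u_r,K_r)$, $r\in\mathbb N$, formed by a nonempty finite sequence and a box in $\mathbb R^n$. Let $\mathcal I_r$ consist of the intervals in the $r$-th stage of the construction of the Cantor set that correspond to $r$-th ternary digit $2$.

Let positive integers code the pairs $(r,I)$ with $I\in\mathcal I_r$. To the sequence $(r_1,I_1),\dots,(r_m,I_m)$ assign the box $K_{r_m}\times I_m$ if $u_{r_m}$ has length $m$ and, when $m>1$, extends $u_{r_{m-1}}$. Otherwise assign the empty box. Let $U$ be the kernel of this computable scheme.

Given a scheme $(Q_u)$ in $\mathbb R^n$, let $\theta$ be the sum of $2\cdot3^{-r}$ over those $r$ with $K_r=Q_{u_r}$. Then $\theta$ lies in a member of $\mathcal I_r$ exactly for those $r$. Hence $U_\theta$ is the kernel of $(Q_u)$. □

## 3. Stationary Representation

We first show that stationary systems can follow moves between cells. We then use these moves to run programs with positive real registers, and finally apply the programs to schemes.

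### 3.1. Networks of Cells

For $J\subset\mathbb N_k$, let $\pi_J$ be the projection on the coordinates in $J$.

**Definition 3.1.** A *network* has finitely many nodes $q$. Each node has a cell $P_q$ and a finite list of *requirements*. A requirement at $q$ is a tuple $\rho=(J,e,\varepsilon,T)$, where $\emptyset\neq J\subset\mathbb N_k$, $e\in\mathbb N_k\setminus J$, $\varepsilon\in\{1,-1\}$ and $T$ is a set of nodes, subject to the following conditions:

(N1) Some polynomial simplicial in $J$ vanishes on $P_q$ and on all $P_{q'}$, $q'\in T$.

(N2) $\pi_J$ is injective on $P_q$.

(N3) If $\lambda\in P_q$, $q'\in T$, $\lambda'\in P_{q'}$ and $\pi_J\lambda'=\pi_J\lambda$, then
$$\varepsilon(\log\lambda'_e-\log\lambda_e)=\|\log\lambda'-\log\lambda\|\ge1 .$$

A family of sets $X_q\subset P_q$ is *viable* if, for every $\lambda\in X_q$ and every requirement $(J,e,\varepsilon,T)$ at $q$, there are $q'\in T$ and $\lambda'\in X_{q'}$ with $\pi_J\lambda'=\pi_J\lambda$. The union of all viable families is viable. We denote it by $(W_q)$.

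For a requirement $\rho$, let $\mathcal D_\rho$ be the finite set of diagonal matrices $D$ whose diagonal entries satisfy $D_j=1$ for $j\in J$, $D_e=2^{-\varepsilon}$, and $D_j\in\{2,\frac12\}$ for the remaining indices.

The *system of the network* has an unknown $y_q$ for each node, constrained by (2) to be the transform of a measure $\mu_q$ on $P_q$. For each requirement $\rho=(J,e,\varepsilon,T)$ at $q$, it also has unknowns $y_{\rho,D}$, $D\in\mathcal D_\rho$, constrained by (2) to be transforms of measures on $DP_q$, and the inequality

$$y_q\le\sum_{q'\in T}y_{q'}+\sum_{D\in\mathcal D_\rho}y_{\rho,D}. \tag{3}$$

This is a homogeneous stationary system on $\mathbb Z^k$.

**Proposition 3.2.** *The system of a network has the following properties:*

(i) *In every solution, each $\mu_q$ is concentrated on a Borel subset of $W_q$.*

(ii) *For every node $q_0$ and every $\lambda\in W_{q_0}$, there is a solution with $y_{q_0}(i)\ge\lambda^i$ for all $i\in\mathbb Z^k$.*

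**Proof.** (i) Fix a solution and a requirement $\rho=(J,e,\varepsilon,T)$ at $q$, and write $\pi:=\pi_J$. Let $\mu'$ be the measure on the disjoint union of the cells $P_{q'}$, $q'\in T$, whose components are the $\mu_{q'}$. Let $\nu$ be the sum of the measures belonging to the $y_{\rho,D}$. We first prove that

$$\pi_*\mu_q\ \text{ is absolutely continuous with respect to }\ \pi_*\mu'. \tag{4}$$

Take $l\in\mathbb N$, and restrict (3) to the points $i$ with $i_e=\varepsilon l$ and $i_j=0$ for $j\notin J\cup\{e\}$. The result is an inequality between transforms on $\mathbb Z^J$. By (N1) and Proposition 2.5(ii), applied in the variables indexed by $J$,

$$\pi_*(\lambda_e^{\varepsilon l}\mu_q)\le\pi_*(\lambda_e^{\varepsilon l}\mu')+\pi_*(\lambda_e^{\varepsilon l}\nu).$$

By (N2) and the $\sigma$-compactness of $P_q$, there is a positive Borel function $f$ such that $\lambda_e^\varepsilon=f(\pi\lambda)$ on $P_q$. On each $DP_q$ we have $\lambda_e^\varepsilon=f(\pi\lambda)/2$.

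Let $E$ be a Borel set with $\pi_*\mu'(E)=0$. On $E$, the last inequality becomes $f^l\pi_*\mu_q\le2^{-l}f^l\pi_*\nu$. Integrating $f^{-l}$ over $E$ gives $\pi_*\mu_q(E)\le2^{-l}\nu(\Lambda)$. Letting $l\to\infty$ proves (4).

Disintegrate $\mu'$ over $\pi$. This gives a Borel family of measures $\kappa_\rho(u,\cdot)$ with $\mu'=\int\kappa_\rho(u,\cdot)\,d\pi_*\mu'(u)$, where $\kappa_\rho(u,\cdot)$ is a probability measure on the fibre $\pi^{-1}(u)$ for all $u$ outside a Borel null set. On that null set put $\kappa_\rho(u,\cdot):=0$.

Define decreasing Borel sets as follows. Put $X_q^0:=P_q$. Let $X_q^{m+1}$ consist of those $\lambda\in X_q^m$ such that

$$\kappa_\rho\Big(\pi_J\lambda,\ \bigsqcup_{q'\in T}X^m_{q'}\Big)=1\quad\text{for every requirement }\rho=(J,e,\varepsilon,T)\text{ at }q .$$

By induction and (4), every $X_q^m$ has full $\mu_q$-measure. So does $X_q:=\bigcap_mX_q^m$. If $\lambda\in X_q$, then $\kappa_\rho(\pi_J\lambda,\cdot)$ gives mass one to $\bigsqcup_{q'\in T}X_{q'}$. This set therefore meets the fibre over $\pi_J\lambda$. Hence $(X_q)$ is viable, and $X_q\subset W_q$.

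(ii) Build a rooted tree whose vertices $t$ carry a node $q(t)$ and a point $\lambda(t)\in W_{q(t)}$. The root carries $(q_0,\lambda)$. A vertex has one child for each requirement at its node, chosen by viability. There is an integer $M\geq 1$ bounding the number of children of every vertex.

Give the root weight $1$. If $t$ has depth $m$ and $t'$ is a child of $t$, put

$$\delta:=\|\log\lambda(t')-\log\lambda(t)\|\ge1,\qquad w(t'):=2^{-\delta\sqrt m}\,w(t).$$

Define

$$y_q(i):=\sum_{q(t)=q}w(t)\lambda(t)^i,\qquad y_{\rho,D}(i):=\sum_{q(t)=q}2^{\sqrt{\operatorname{depth}t}}\,w(t)\,(D\lambda(t))^i,$$

where $\rho$ is a requirement at $q$.

These series converge. Indeed, fix $i$, and choose $K>0$ with $2^K>2M$. Whenever $\sqrt m\ge\|i\|_1+K$,

$$\frac{w(t')\lambda(t')^i}{w(t)\lambda(t)^i}\le2^{-\delta(\sqrt m-\|i\|_1)}\le2^{-K}.$$

Only finitely many vertices have smaller depth. Hence $w(t)\lambda(t)^i=O(2^{-Km})$, uniformly over the at most $M^m$ vertices of depth $m$. Since $2^{\sqrt m}\le2^m$, both series are finite. They are therefore transforms of measures on the prescribed cells.

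It remains to verify (3). Let $t$ have depth $m$, and let $t'$ be its child for $\rho=(J,e,\varepsilon,T)$. For $i\in\mathbb Z^k$ put

$$r:=\varepsilon i_e-\sum_{j\notin J\cup\{e\}}|i_j| .$$

By (N3), $\lambda(t')^i\ge2^{\delta r}\lambda(t)^i$. If $r\ge\sqrt m$, it follows that $w(t')\lambda(t')^i\ge w(t)\lambda(t)^i$. If $r<\sqrt m$, choose $D\in\mathcal D_\rho$ with $\prod_jD_j^{i_j}=2^{-r}$. Then $2^{\sqrt m}(D\lambda(t))^i\ge\lambda(t)^i$. In both cases,

$$w(t)\lambda(t)^i\le w(t')\lambda(t')^i+\sum_{D\in\mathcal D_\rho}2^{\sqrt m}w(t)(D\lambda(t))^i .$$

Sum over the vertices with $q(t)=q$. Their children $t'$ are distinct and carry nodes in $T$, so we obtain (3). The term of the root gives $y_{q_0}(i)\ge\lambda^i$. □

### 3.2. Programs

**Definition 3.3.** A *program* with $d$ registers acts on states $s\in(0,\infty)^d$. It has finitely many labels $q$. Each label has a *guard* $G_q\subset(0,\infty)^d$, defined by finitely many weak affine inequalities, and one instruction. A family of sets $X_q\subset G_q$ is *viable* if every $s\in X_q$ satisfies the condition attached to the instruction of $q$. The possible instructions and their conditions are these:

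- *Branch*, given by a finite list of sets of labels. Each set in the list contains a label $q'$ with $s\in X_{q'}$.
- *Multiply*, given by $(j,c,q')$, where $c$ or $1/c$ is an integer at least $2$. Replacing $s_j$ by $cs_j$ gives a state in $X_{q'}$.
- *Guess*, given by $(j,q')$ and allowed only if $s_j=1$ on $G_q$. Replacing $s_j$ by some real number at least $2$ gives a state in $X_{q'}$.

Let $(V_q)$ be the largest viable family. We say that $q$ *succeeds* at $s$ if $s\in V_q$.

Branch instructions express "and" and "or". They also express acceptance, by the empty list, and rejection, by a list containing the empty set. A run that continues forever counts as a success, provided that it respects the guards and that all the side branches it is required to open succeed.

**Proposition 3.4.** *Let $q_0$ be a label of a program with $d$ registers, let $0\le n\le d$, and put*

$$X:=\{(\log s_1,\dots,\log s_n):s\in V_{q_0}\}.$$

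*Then $\operatorname{co}X$ is represented by a stationary system on $\mathbb Z^{d+2}$. Moreover:*

(a) *If the guards are rational, this is an integer system computable from the program.*

(b) *If the guards are rational except for inequalities $s_j\ge\tau$ or $s_j\le\tau$, the matrices of the system have the form $A_v+\tau A'_v$, where $A_v$, $A'_v$, $B$ and $b$ are integer and independent of $\tau$.*

(c) *If $n=0$ and $G_{q_0}\ne\emptyset$, every finite subsystem is consistent.*

**Proof.** Put $k:=d+2$. For a state $s$ write $S:=1+s_1+\dots+s_d$ and $\varphi(s):=(s,S,\frac12)\in\Lambda$. A modified state is written $\tilde s$, and the corresponding sum is $\tilde S$.

*Step 1: the network.* Each label $q$ becomes a node with $P_q:=\varphi(G_q)$. Its instruction is replaced by one of the following chains, whose intermediate terms are new nodes:

$$\begin{aligned}
\text{Branch:}\quad&(s,S,\tfrac12)\to(s,S,1)\to(s,S,\tfrac12),\\
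\text{Multiply:}\quad&(s,S,\tfrac12)\to(s,S,\tilde S)\to(\tilde s,S,\tilde S)\to(\tilde s,\tfrac12,\tilde S)\to(\tilde s,\tilde S,\tilde S)\to(\tilde s,\tilde S,\tfrac12),\\
\text{Guess:}\quad&(s,S,\tfrac12)\to(s,S,R)\to(\tilde s,\tilde S,R)\to(\tilde s,\tilde S,\tfrac12).
\end{aligned}$$

Here $R:=1+\sum_{l\ne j}s_l$. The set attached to an intermediate node consists of the displayed points, where $s$ ranges over $G_q$ and $\tilde s$ over the states obtainable from $s$ by the instruction.

Each arrow is a requirement whose set $T$ consists of the next node. The last arrow leads to the label $q'$, except in a branch, where it stands for one requirement for each set $T$ in the list.

All these sets are cells. On each of them, one of the last two coordinates equals $1+\lambda_1+\dots+\lambda_d$, and the other is a rational affine function $f$ of $\lambda_1,\dots,\lambda_d$. If the former is $\lambda_{d+1}$, then

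$$1+\lambda_1+\dots+\lambda_d-\lambda_{d+1}+\delta(\lambda_{d+2}-f)$$

vanishes on the set and is simplicial in $\mathbb N_k$ for small rational $\delta>0$. The other case is symmetric. The remaining conditions defining the set in $\Lambda$ are weak affine inequalities.

Consider any arrow other than the second one of a guess. It changes a single coordinate $e$, in a fixed direction $\varepsilon$ and by a factor of at least $2$. Take $J:=\mathbb N_k\setminus\{e\}$. The coordinates in $J$ determine the points at both ends of the arrow. This gives (N2) and (N3).

For (N1), one of the polynomials $1+\sum_{l\le d}\lambda_l-\lambda_{d+1}$ and $1+\sum_{l\le d}\lambda_l-\lambda_{d+2}$ serves, except for the second arrow of a multiplication. There $e=j$, and

$$(c-1)\Big(1+\sum_{l\le d,\ l\ne j}\lambda_l\Big)+\lambda_{d+2}-c\lambda_{d+1}$$

vanishes at both ends. This polynomial is simplicial in $J$ if $c>1$, and its negative is simplicial in $J$ if $c<1$.

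For the second arrow of a guess, take $J:=\mathbb N_k\setminus\{j,d+1\}$, $e:=j$ and $\varepsilon:=1$. The polynomial $1+\sum_{l\le d,\,l\ne j}\lambda_l-\lambda_{d+2}$ gives (N1). Condition (N2) holds because $s_j=1$. Condition (N3) holds because $\tilde s_j\ge2$ and

$$1\le\frac{\tilde S}{S}=\frac{R+\tilde s_j}{R+1}\le\tilde s_j .$$

We have thus obtained a network. Following a chain through points with equal projections performs exactly the corresponding instruction. Hence a viable family of the network restricts to one of the program, and a viable family of the program extends to the network by adding the intermediate points. Therefore $W_q=\varphi(V_q)$ for every label $q$.

*Step 2: the parameters.* Add to the system of the network one unknown $\ell$ and the constraints

$$(\sigma_j-1)\ell=z_j\quad(1\le j\le n),\qquad(\sigma_k-1)\ell=-1,\qquad\ell\le y_{q_0}. \tag{5}$$

Let $z\in X$ come from $s\in V_{q_0}$, and put $\lambda:=\varphi(s)$. Take the solution given by Proposition 3.2(ii), and let $\ell(i):=\log\lambda^i$. Since $\lambda_k=\frac12$ and $\log t\le t$ for $t>0$, the constraints (5) hold. The represented set is convex, so it contains $\operatorname{co}X$.

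Conversely, suppose that the system has a solution for $z$. By Proposition 3.2(i), the map $\xi(\lambda):=(\log\lambda_1,\dots,\log\lambda_n)$ takes values in $X$ almost everywhere for $\mu_{q_0}$. Also, $\lambda_k=\frac12$ on $P_{q_0}$. Evaluating (5) at $(i,0,\dots,0,-t)$, with $i\in\mathbb Z^n$ and $t\in\mathbb Z$, gives

$$\ell(0)+i^Tz+t\le2^t\int2^{i^T\xi}\,d\mu_{q_0}.$$

For each $i$, choose $t$ so that the left side lies in $[1,2)$. We obtain

$$\int2^{i^T(\xi-z)}\,d\mu_{q_0}\ge2^{\ell(0)-2}\qquad\text{for all }i\in\mathbb Z^n .$$

Proposition 2.3 now yields $z\in\operatorname{co}X$.

*Step 3: the additional assertions.* The construction is effective, and the guards enter only through the affine functions $g_j$ in (2). This proves (a) and (b).

For (c), pick $\lambda\in P_{q_0}$. The node $q_0$ has a single requirement $\rho$, and $\mathcal D_\rho$ has a single element $D$. Put $y_{q_0}(i):=\lambda^i$, $\ell(i):=\log\lambda^i$ and $y_{\rho,D}(i):=K(D\lambda)^i$ with $K>0$. Let all other unknowns vanish. Every constraint holds, except possibly (3) for $\rho$. That one holds on any given finite set when $K$ is large. □

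We now explain how a program performs ordinary computations. A *counter machine* has finitely many counters with nonnegative integer values. An instruction either increments a counter, or branches according to whether a counter is zero and decrements it if it is not. Such machines compute all computable functions, and it is undecidable whether a given machine halts when started with zero counters [12].

Following Minsky, we assign a different prime to each counter. We store the product of these primes, raised to the values of the counters, in a single register $s_j$. An increment is then a multiplication.

Zero tests are done in side branches, a device due to Lincoln, Mitchell, Scedrov and Shankar [9]. For a finite set $\Pi$ of primes, let $Z_\Pi$ be the routine

> either require $s_j=1$ and accept, or choose $p\in\Pi$, require $s_j\ge p$, divide $s_j$ by $p$ and repeat.

It cannot run forever. Thus it succeeds exactly when $s_j$ is a product of nonnegative integer powers of primes in $\Pi$.

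Let $\Pi$ be the set of all the primes in use. The conditional instruction for the counter with prime $p$ is the "or" of two alternatives:

- $Z_{\Pi\setminus\{p\}}$ "and" the continuation for a zero counter;
- division by $p$, followed by $Z_\Pi$ "and" the continuation for a nonzero counter.

In a state that encodes counter values, only the correct alternative passes its test. The program therefore follows the machine step by step and leaves the other registers unchanged. In particular, every algorithm that always halts can be used as a subroutine.

### 3.3. The Representation Theorems

**Theorem 3.5.** *For $n\ge0$ and $C\subset\mathbb R^n$, these two conditions are equivalent:*

(i) *$C$ is convex and effectively analytic.*

(ii) *$C$ is represented by an integer stationary system on some lattice $\mathbb Z^k$.*

*In (ii), $k=n+4$ suffices.*

**Proof.** $(ii)\Rightarrow(i)$. The pairs $(z,x)$ satisfying (1) form a convex set, given by a computable list of weak rational inequalities. Its projection $C$ is convex, and it is effectively analytic by (A2).

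$(i)\Rightarrow(ii)$. We prove more: from an algorithm for a scheme $(Q_u)$ with kernel $X$, one can compute an integer system on $\mathbb Z^{n+4}$ that represents $\operatorname{co}X$.

We use $d=n+2$ registers. The first $n$ hold the input $s_j=2^{\xi_j}$, the register $s_{n+1}$ holds the counters, and $s_{n+2}$ is used for guessing. The initial label $q_0$ has the guard $s_{n+1}=s_{n+2}=1$. The program performs rounds $m=1,2,\dots$, keeping $m$ and a code of $(\alpha_1,\dots,\alpha_{m-1})$ in its counters. Round $m$ has three steps.

1. Guess $s_{n+2}\ge2$. Then repeat the following choice: either require $s_{n+2}=1$ and leave the loop, or require $s_{n+2}\ge2$, halve $s_{n+2}$ and increment a counter that was initially zero. This loop cannot run forever. It can be completed exactly when the guess was $2^{\alpha_m}$ for some $\alpha_m\in\mathbb N$, and the counter then contains $\alpha_m$.

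2. Compute the box $K_m:=\bigcap_{r\le m}Q_{(\alpha_1,\dots,\alpha_r)}$, and reject if it is empty. Otherwise move each endpoint outwards, by less than $1/m$, to a number $\beta-\gamma\log3$ with nonnegative integers $\beta,\gamma$. These numbers are dense in $\mathbb R$ because $\log3$ is irrational, so a terminating search finds them. Call the resulting product of intervals $K'_m$.

3. For each of the $2n$ inequalities defining $K'_m$, open an "and" branch that verifies it. To verify $\xi_j\ge\beta-\gamma\log3$, the branch divides $s_j$ by $2$ exactly $\beta$ times, multiplies it by $3$ exactly $\gamma$ times, requires $s_j\ge1$ and accepts. The reverse inequality uses the guard $s_j\le1$. The main branch, whose input registers are unchanged, goes on to round $m+1$.

Every round is finite. Hence $q_0$ succeeds at $(2^{\xi_1},\dots,2^{\xi_n},1,1)$ exactly when there is $\alpha\in\mathbb N^{\mathbb N}$ such that, for all $m$, the box $K_m$ is nonempty and $\xi\in K'_m$. The boxes $K_m$ are closed and decreasing, and every point of $K'_m$ is within $1/m$ of $K_m$. The condition on $\alpha$ is therefore equivalent to $\xi\in\bigcap_mK_m$.

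Thus the set denoted by $X$ in Proposition 3.4 is the kernel of the scheme, and that proposition gives the required system. □

For real coefficients, a single system with one adjustable number represents every possible set.

**Theorem 3.6.** *For $n\ge0$ and $C\subset\mathbb R^n$, these two conditions are equivalent:*

(i) *$C$ is convex and analytic.*

(ii) *$C$ is represented by a stationary system on some lattice $\mathbb Z^k$.*

*Moreover, there are a finite set $F\subset\mathbb Z^{n+4}$ and integer data $A_v,A'_v,B,b$, depending only on $n$, such that every analytic convex subset of $\mathbb R^n$ is represented, for some $\tau>0$, by*

$$\sum_{v\in F}(A_v+\tau A'_v)\,x(i+v)\le b+Bz\qquad\text{for all } i\in\mathbb Z^{n+4}.$$

**Proof.** $(ii)\Rightarrow(i)$. The set $C$ is a projection of a closed convex set, so (A2) applies.

$(i)\Rightarrow(ii)$, with the last assertion. Take a computable scheme in $\mathbb R^n\times\mathbb R$ for the set $U$ of Proposition 2.6. Choose $\theta$ with $C=U_\theta$, and put $\tau:=2^{-\theta}$.

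Use the preceding program for this scheme, still with $n+2$ registers. The only change concerns the two inequalities of $K'_m$ in the last coordinate. We have

$$\theta\ge\beta-\gamma\log3\iff2^{-\beta}3^\gamma\ge\tau .$$

At step 3 the register $s_{n+2}$ equals $1$. The verifying branch multiplies it by $2^{-\beta}3^\gamma$ and requires $s_{n+2}\ge\tau$. The reverse inequality uses $s_{n+2}\le\tau$.

As before, the program succeeds exactly on the inputs $\xi\in U_\theta$. It depends on $C$ only through the number $\tau$ in these guards. Proposition 3.4(b) completes the proof. □

Theorem 3.6 covers every set given by countably many weak or strict lexicographical inequalities, of any ranks, since such a set is convex and Borel.

For a finite linear system, Farkas' lemma shows that the admissible right-hand sides form a polyhedral cone. For a stationary system they need not even form a Borel set.

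**Corollary 3.7.** *There are a finite set $F\subset\mathbb Z^6$ and integer matrices $A_v$, $v\in F$, such that the cone of vectors $c$ for which $\sum_{v\in F}A_vx(i+v)\le c$ $(i\in\mathbb Z^6)$ is consistent is not a Borel set.*

**Proof.** By (A1), take an effectively analytic set $E\subset\mathbb R$ that is not Borel. Then $X:=\{(t,t^2):t\in E\}$ is effectively analytic. The set $\operatorname{co}X$ meets the parabola exactly in $X$, so it is not Borel. By the proof of Theorem 3.5, it is represented by an integer system on $\mathbb Z^6$. It is thus the preimage of the cone of that system under the affine map $z\mapsto b+Bz$. □

### 3.4. The Consistency Problem

We finally consider integer systems without parameters. The unknowns remain real.

**Theorem 3.8.** *The problem of deciding whether an integer stationary system on $\mathbb Z^k$ is consistent is*

(i) *undecidable for $k=3$;*

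(ii) *$\Sigma^1_1$-complete for every fixed $k\ge4$.*

*Both lower bounds hold already for systems all of whose finite subsystems are consistent.*

**Proof.** (i) Translate a given counter machine into a program with one register, as in Subsection 3.2. Use a new initial label $q_0$ with guard $s_1=1$, and let the halting instruction reject. Then $V_{q_0}\ne\emptyset$ exactly when the machine, started with zero counters, never halts. Proposition 3.4, with $d=1$ and $n=0$, computes an integer system on $\mathbb Z^3$ that is consistent exactly in this case.

(ii) The problem belongs to $\Sigma^1_1$ by (A2) and (A3). For $n=0$, the proof of Theorem 3.5 computes from a scheme an integer system on $\mathbb Z^4$ that is consistent exactly when the kernel is nonempty. By (A3), the problem is $\Sigma^1_1$-hard. A system on $\mathbb Z^4$ can be regarded as a system on $\mathbb Z^k$ that does not use the additional shifts, and this does not affect consistency.

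In both cases the last assertion follows from Proposition 3.4(c). □

**Corollary 3.9.** *Some consistent integer stationary system on $\mathbb Z^4$ has no hyperarithmetical solution, and in particular no computable solution.*

**Proof.** By Kleene's theorem on restricted quantification [13, 4D.3], the class $\Pi^1_1$ is closed under existential quantification over hyperarithmetical points. Hence the systems with a hyperarithmetical solution form a $\Pi^1_1$ set. The consistent systems form a $\Sigma^1_1$-complete set, which is not $\Pi^1_1$. The two sets therefore differ. □

**Remark 3.10.** The results also hold for one-sided systems, the direct analogues of those in [7, 15, 16], at the cost of one more dimension. A function on the nonnegative orthant of $\mathbb Z^{k+1}$ satisfying $x(i+(1,\dots,1))=x(i)$ is the same as a function of $(i_1-i_{k+1},\dots,i_k-i_{k+1})\in\mathbb Z^k$. Under this identification, the shift by $v\in\mathbb Z^k$ is the shift by $(v,0)+m(1,\dots,1)$, which is a nonnegative vector for large $m$. Thus consistency on the orthant is undecidable in dimension $4$ and $\Sigma^1_1$-complete in dimension $5$.
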